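\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\hU}{\widehat U}
\newcommand{\hW}{\widehat W}
\newcommand{\hY}{\widehat Y}
\newcommand{\hO}{\widehat\Omega}
\newcommand{\calR}{\mathcal{R}}
\DeclareMathOperator{\md}{md}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Stability of\\ Multi-snapshot MUSIC and ESPRIT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the mean-square stability bounds of Li, Zhu, Gao and Liao for multi-snapshot MUSIC and ESPRIT under sub-Gaussian noise. We complete a square in the empirical covariance matrix and apply Weyl's inequality. The resulting estimate controls the signal space, MUSIC and ESPRIT at once, without a subspace perturbation theorem or a trace inequality. For ESPRIT, one inequality covers both the moderate and the large signal-to-noise regimes, with no threshold. The original large-SNR statement omits a factor that depends on the number of sources and appears in its proof. We improve this factor and show by an example that it cannot be removed. We also obtain the Cram\'er-Rao bound for clumps from Rolle's theorem.
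\end{abstract}

\section{Introduction}

\subsection{Problem formulation and motivation}

Consider $S$ point sources at distinct locations $\Omega=\{\omega_j\}_{j=1}^S$ in $\T=\mathbb{R}/\mathbb{Z}$. An array of $M$ equally spaced sensors records $L$ snapshots
\begin{equation}
\label{eq:model}
y_\ell=\Phi x_\ell+e_\ell\in\C^M,\qquad \ell=1,\dots,L.
\end{equation}
Here $x_\ell\in\C^S$ holds the amplitudes, $e_\ell$ is noise, and the $j$-th column of $\Phi$ is $\phi(\omega_j)$, where $\phi(\omega):=(e^{-2\pi ik\omega})_{k=0}^{M-1}$. MUSIC \cite{schmidt} and ESPRIT \cite{roy} estimate $\Omega$ from the leading eigenvectors of the empirical covariance of the snapshots.

Li, Zhu, Gao and Liao \cite{LZGL} bounded the mean-square errors of both methods in terms of the signal-to-noise ratio (SNR)
\begin{equation}
\label{eq:xi}
\xi:=\frac{\sigma_S^2(\Phi)\lambda_S(X)}{M}\,\frac{L}{\nu^2},
\end{equation}
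where $X$ is the amplitude covariance and $\nu^2$ is the noise variance. The rate $1/\xi$ has the optimal dependence on the spacing of clustered sources. Our purpose is to derive this rate by a short and elementary argument.

\subsection{Main results}

\begin{enumerate}[(a)]
\item We prove the stability theorems of \cite{LZGL} for the signal space, MUSIC and ESPRIT under the original model assumptions (Theorems \ref{thm:U}, \ref{thm:music} and \ref{thm:esprit}). All three follow from one deterministic estimate, Lemma \ref{lem:key}. For ESPRIT we obtain a mean-square error of at most $16C_\tau S^24^S/\xi$ for every $\xi$, where $C_\tau$ depends only on the sub-Gaussian parameter $\tau$ of the noise.

\item One original statement needs a correction. The constant in \cite[Theorem IV.6(b)]{LZGL} is said to depend only on $\tau$, although its proof ends with a factor $16^{S+2}$. Proposition \ref{prop:example} shows that the version without $S$ is false. We prove the version with $16^{S+2}$, with a smaller factor and without its lower bound on $\xi$. For $M\ge S^2+1$ and large $\xi$, we also obtain a constant depending only on $\tau$.

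\item We give a short proof of the Cram\'er-Rao lower bound for clumps (Theorem \ref{thm:CR}). It is independent of the upper bounds.
\end{enumerate}

\subsection{Comparison and connection to other works}

The signal space bound in \cite{LZGL} is deduced from a theorem of Cai and Zhang \cite{CZ}. The ESPRIT bound uses two further results of \cite{CZ}, three lemmas of Li, Liao and Fannjiang \cite{LLF}, and conditional tail estimates over three events. Yang \cite{yang} proved high-probability bounds for Gaussian noise, with a higher power of $1/\sigma_S(\Phi)$.

The closest work, and the simplest earlier argument we know, is that of Huang and Liu \cite{HL}. They project $\Phi$ onto the empirical signal space and observe that, in the resulting basis, the ESPRIT matrix is a perturbation of a diagonal matrix. We use their observation, and reprove it in Section \ref{sec:pfesprit}. The main task is then to bound the part of $\Phi$ lost in the projection. Huang and Liu do so in the Frobenius norm. They start from the optimality of the truncated singular value decomposition, expand in traces, apply von Neumann's trace inequality and an identity for projections, and solve a quadratic inequality \cite[Lemma A.2]{HL}. Their conclusion holds with high probability for Gaussian noise. It loses a factor $\sqrt S$, so it does not give Theorems \ref{thm:U} and \ref{thm:music}.

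Our simplification is in this main step. Lemma \ref{lem:key} involves the same two noise matrices as \cite{HL}, but needs only a completed square and Weyl's inequality. It holds in the spectral norm, so it also replaces everything that \cite{LZGL} takes from \cite{CZ}. The inequality \eqref{eq:2K} in its proof is a Hermitian form of a known projection error bound; see Luo, Han and Zhang \cite[Theorem 2]{LHZ}. The point is to apply it after the signal-noise cross terms have been absorbed into the low-rank matrix. Our error bounds hold for every realization of the noise, so no conditioning is needed to take expectations.

\subsection{Organization}

Section \ref{sec:assump} fixes the model. Sections \ref{sec:signal} and \ref{sec:stab} state the upper bounds, and Section \ref{sec:CR} states the lower bound. A brief discussion follows, and Section \ref{sec:proofs} gives the proofs.

\subsection{Notation}

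We write $\|\cdot\|$ for the Euclidean and spectral norms, $A^\dagger$ for the pseudoinverse, and $P_A$ for the orthogonal projection onto the range of $A$. Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are in non-increasing order. If $A$ has $M$ rows, then $A_0$ and $A_1$ are obtained by deleting its last and its first row, respectively. The distance on $\T$ is $|\cdot|_\T$, and $\Delta:=\min_{j\ne k}|\omega_j-\omega_k|_\T$. For a polynomial $p$, the norm of its coefficient vector is $\|p\|$.

A real random variable $Z$ is of class $\mathcal G_{\nu,\tau}$ if it has mean $0$, variance $\nu^2$, and $\E e^{uZ}\le e^{\tau\nu^2u^2}$ for all real $u$. A complex one is of this class if its real and imaginary parts are independent and of class $\mathcal G_{\nu/\sqrt2,\tau}$. The symbol $\lesssim_\tau$ hides a factor depending only on $\tau$.

\section{Assumptions and covariance matrices}
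\label{sec:assump}

Let $X_L$, $E$ and $Y_L$ have columns $x_\ell/\sqrt L$, $e_\ell/\sqrt L$ and $y_\ell/\sqrt L$, so that $Y_L=\Phi X_L+E$. Put
\[
X:=X_LX_L^*,\qquad \hY:=Y_LY_L^*,\qquad b:=\sigma_S(\Phi)\sqrt{\lambda_S(X)}.
\]
Then \eqref{eq:xi} says that $\nu\sqrt{M/L}=b/\sqrt\xi$. We work under the hypotheses of \cite[Assumption II.1]{LZGL}.

\begin{assumption}
\label{as:main}
The data follow \eqref{eq:model} with $S\le\min(M,L)$, and:
\begin{enumerate}[(a)]
\item the amplitudes are fixed and $X$ is positive definite;
\item the $ML$ entries of $e_1,\dots,e_L$ are independent complex random variables of class $\mathcal G_{\nu,\tau}$;
\item $0<\nu\le b$.
\end{enumerate}
\end{assumption}

\section{Signal space and its empirical estimation}
\label{sec:signal}

Let the columns of $U$ be an orthonormal basis of the \emph{signal space}, the range of $\Phi$. Let $[\hU,\hW]$ be a unitary matrix of eigenvectors of $\hY$, where $\hU$ corresponds to the $S$ largest eigenvalues. The $\sin\theta$ distance has the standard expressions \cite[Theorem I.5.5]{SS}
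\[
\dist(\hU,U)=\|P_{\hU}-P_U\|=\|\hW^*P_U\|\le1 .
\]

\begin{theorem}[{\cite[Theorem III.4]{LZGL}}]
\label{thm:U}
There is $C_\tau\ge1$, depending only on $\tau$, such that Assumption \ref{as:main} implies
\[
\E\dist(\hU,U)^2\le C_\tau/\xi .
\]
\end{theorem}

The distance vanishes when $M=S$, so we assume $M\ge S+1$ from now on.

\section{Stability of MUSIC and ESPRIT}
\label{sec:stab}

\subsection{Review of MUSIC and ESPRIT}

The noise-space correlation and its empirical version are
\[
\calR(\omega):=\frac{\|(I-P_U)\phi(\omega)\|}{\sqrt M},\qquad
\widehat\calR(\omega):=\frac{\|(I-P_{\hU})\phi(\omega)\|}{\sqrt M}.
\]
The zeros of $\calR$ form $\Omega$, and MUSIC returns the $S$ smallest local minima of $\widehat\calR$.

ESPRIT computes the eigenvalues $\mu_1,\dots,\mu_S$ of $\widehat\Psi:=\hU_0^\dagger\hU_1$. Its output $\hO$ consists of the points $\widehat\omega_j:=-\arg(\mu_j)/(2\pi)$, with any convention for $\arg0$. The method rests on the relation
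\begin{equation}
\label{eq:shift}
\Phi_1=\Phi_0D,\qquad D:=\diag(z_1,\dots,z_S),\qquad z_j:=e^{-2\pi i\omega_j}.
\end{equation}
Its error is the matching distance $\md(\hO,\Omega):=\min_\psi\max_j|\widehat\omega_{\psi(j)}-\omega_j|_\T\le1/2$, where $\psi$ runs over permutations.

\subsection{Stability bounds}

\begin{theorem}[{\cite[Theorem IV.5]{LZGL}}]
\label{thm:music}
Under Assumption \ref{as:main}, $\E\|\widehat\calR-\calR\|_\infty^2\le C_\tau/\xi$.
\end{theorem}

\begin{theorem}
\label{thm:esprit}
Let Assumption \ref{as:main} hold with $M\ge S+1$, and put $\kappa:=\sigma_S(\Phi)/\sigma_S(\Phi_0)$. Then $1\le\kappa\le2^S$, and the following hold.
\begin{enumerate}[(a)]
\item \underline{Every SNR.} $\ \E\md(\hO,\Omega)^2\le 16\,C_\tau S^2\kappa^2/\xi$.
\item \underline{Large SNR.} If $S\ge2$ and $\xi\ge(S\kappa/\Delta)^2$, then $\E\md(\hO,\Omega)^2\lesssim_\tau\kappa^2/\xi$.
\end{enumerate}
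\end{theorem}

\subsection{Comparison with the original ESPRIT theorem}

The two assertions of \cite[Theorem IV.6]{LZGL} are
\begin{align}
\E\md(\hO,\Omega)^2&\le \frac{16^{S+2}S^3M}{\sigma_S^2(\Phi)}\,\frac{C_\tau}{\xi}
&&\text{for every }\xi,\label{eq:olda}\\
\E\md(\hO,\Omega)^2&\lesssim_\tau\frac1\xi
&&\text{for }\xi\ge D_\tau\max(1,\rho^{-1},\rho^{-2}),\label{eq:oldb}
\end{align}
where $\rho=4^{S+2}\sigma_S^2(\Phi)\Delta/(\sqrt6S^2M)$ and $D_\tau$ depends only on $\tau$. The closing estimate in the proof of \eqref{eq:oldb}, in \cite[Section XI-D]{LZGL}, carries an additional factor $16^{S+2}$.

We have $16S^2\kappa^2\le16^{S+1}$ and $\sigma_S^2(\Phi)\le M$. Thus Theorem \ref{thm:esprit}(a) alone implies \eqref{eq:olda}, and it implies \eqref{eq:oldb} with the factor $16^{S+2}$ restored, for every $\xi$. Without a factor depending on $S$, \eqref{eq:oldb} is false for any choice of threshold.

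\begin{proposition}
\label{prop:example}
Let $M\ge3$ be odd, $L=S=M-1$, $X_L=I$, and
$\Omega=\{1/2\}\cup\{k/M:2\le k\le M-1\}$.
For circular complex Gaussian noise, which has $\tau=1/2$,
\[
\liminf_{\nu\to0}\ \xi\,\E\md(\hO,\Omega)^2\ge\frac{S+1}{40\pi^4}.
\]
\end{proposition}

\begin{remark}
The super-resolution rates in \cite[Section V]{LZGL} come from inserting into $\xi$ a lower bound for $\sigma_S(\Phi)$ due to Li and Liao \cite{LL}. The same substitution applies here. That lower bound assumes $M\ge S^2+1$, and in this range $\kappa\le e^2$ by Remark \ref{rem:halasz}. Theorem \ref{thm:esprit}(b) then gives the rate $1/\xi$ with a constant depending only on $\tau$, once $\xi\ge e^4S^2/\Delta^2$.
\end{remark}

\section{Cram\'er-Rao lower bound}
\label{sec:CR}

In this section the noise is circular complex Gaussian with variance $\nu^2$. As in \cite{SN,LZGL}, the locations and the amplitudes are unknown deterministic parameters, and the locations are treated as real numbers.

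\begin{theorem}
\label{thm:CR}
Suppose that $\Omega$ contains a clump $\omega_k=\omega_1+(k-1)\varepsilon$, $1\le k\le\lambda$, with $\varepsilon>0$. Every unbiased estimator $\widehat\omega_1$ of $\omega_1$ satisfies
\[
\E(\widehat\omega_1-\omega_1)^2\ge
\frac{\lambda^2}{4(2\pi)^{2\lambda}}\,
\frac{\big(\varepsilon(M-1)\big)^{2-2\lambda}\,\nu^2}{L(M-1)^3\|X\|}.
\]
\end{theorem}

The convention of \cite[Section VI]{LZGL} is that an unbiased estimator is labelled so that $\md(\hO,\Omega)=\max_j|\widehat\omega_j-\omega_j|$. Under it, Theorem \ref{thm:CR} gives \cite[Theorem VI.3]{LZGL}, with no smallness condition on $\varepsilon$ and no condition on the other sources. The case of a single clump goes back to Lee \cite{lee}.

\section{Conclusion and discussion}

All the upper bounds come from an estimate of $\|\hW^*\Phi\|$. Dividing it by $\sigma_S(\Phi)$ controls the signal space and MUSIC, and dividing it by $\sigma_S(\Phi_0)$ controls ESPRIT. The best constant in front of $1/\xi$ for ESPRIT grows at least like $S$ and at most like $S^24^S$. We do not determine its exact order.

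\section{Proofs}
\label{sec:proofs}

The stability theorems are proved in Sections \ref{sec:prep} to \ref{sec:pfesprit}. The last two subsections are not needed for them.

\subsection{Preparation}
\label{sec:prep}

The deterministic matrix $V:=X_L^*X^{-1/2}$ satisfies $V^*V=I$ and $X_L=X^{1/2}V^*$. We measure the noise by
\[
g:=\|EV\|,\qquad h:=\|EE^*-\nu^2I\|,\qquad
\delta:=\frac{4g}{b}+\frac{4h}{b^2}.
\]

\begin{lemma}
\label{lem:key}
If $\delta\le1$, then $\|\hW^*\Phi\|\le\sigma_S(\Phi)\,\delta$.
\end{lemma}

\begin{proof}
Since $Y_L=\Phi X^{1/2}V^*+E$, completing the square gives
\[
\hY-\nu^2I=ZZ^*+K,\qquad Z:=\Phi X^{1/2}+EV,\qquad K:=EE^*-\nu^2I-(EV)(EV)^*.
\]
The $M-S$ smallest eigenvalues of $ZZ^*$ are zero. By Weyl's inequality, those of $\hY-\nu^2I$ have modulus at most $\|K\|$. This says that $\|\hW^*(ZZ^*+K)\|\le\|K\|$, so
\begin{equation}
\label{eq:2K}
\|\hW^*ZZ^*\|\le2\|K\|\le2(h+g^2).
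\end{equation}
As $g\le b/2$, we have $\sigma_S(Z)\ge b-g\ge b/2$. Hence $\|\hW^*Z\|\le4(h+g^2)/b\le4h/b+2g$, and
\[
\sqrt{\lambda_S(X)}\,\|\hW^*\Phi\|\le\|\hW^*\Phi X^{1/2}\|\le\|\hW^*Z\|+g\le b\delta .\qedhere
\]
\end{proof}

The only probabilistic input is the textbook estimate for a sample covariance matrix \cite[Theorem 4.6.1]{V}. We repeat its usual proof to cover complex entries.

\begin{lemma}
\label{lem:noise}
There is $C_\tau\ge1$ such that $\E\delta^2\le(\E\delta^4)^{1/2}\le C_\tau/\xi$ whenever $\xi\ge1$.
\end{lemma}

\begin{proof}
Let $\Gamma$ have $m$ rows and independent complex $\mathcal G_{1,\tau}$ entries, and let $Q$ be a fixed matrix with $n$ orthonormal columns. The estimate in question is
\begin{equation}
\label{eq:cov}
(\E\|H\|^4)^{1/4}\lesssim_\tau\sqrt{n/m}+n/m,\qquad H:=m^{-1}(\Gamma Q)^*(\Gamma Q)-I .
\end{equation}
For a unit vector $u$, the entries of $\Gamma Qu$ are independent and have variance one. Their real and imaginary parts have moment generating functions at most $e^{\tau t^2/2}$. Their squared moduli are thus sub-exponential, and Bernstein's inequality \cite[Theorem 2.8.1]{V} gives
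\[
\mathbb P\Big(|u^*Hu|>C\big(\sqrt{s/m}+s/m\big)\Big)\le2e^{-s},\qquad s>0,
\]
with $C$ depending only on $\tau$. The unit sphere of $\C^n$ has a $1/4$-net of size at most $9^{2n}\le e^{5n}$, and $\|H\|$ is at most twice the maximum of $|u^*Hu|$ on it. A union bound with $s=5n+t$ shows that $\|H\|\le2C(5+t)(\sqrt{n/m}+n/m)$ with probability at least $1-2e^{-t}$. Integrating in $t$ gives \eqref{eq:cov}.

Apply \eqref{eq:cov} with $(\Gamma,Q)=(\sqrt LE/\nu,V)$, where $n=S\le M=m$, and with $(\Gamma,Q)=(\sqrt LE^*/\nu,I_M)$. Since $\nu\le b$ and $\xi\ge1$, we obtain
\[
(\E g^4)^{1/4}\lesssim_\tau\nu\sqrt{\frac ML}=\frac b{\sqrt\xi},\qquad
(\E h^4)^{1/4}\lesssim_\tau\nu^2\Big(\sqrt{\frac ML}+\frac ML\Big)
=\frac{\nu b}{\sqrt\xi}+\frac{b^2}\xi\le\frac{2b^2}{\sqrt\xi}.\qedhere
\]
\end{proof}

All three errors are at most $1$, so Theorems \ref{thm:U}, \ref{thm:music} and \ref{thm:esprit}(a) are trivial for $\xi<1$. We assume $\xi\ge1$ when taking expectations in the next two subsections.

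\subsection{Proof of Theorems \ref{thm:U} and \ref{thm:music}}

\begin{proof}
If $\delta\le1$, the triangle inequality and Lemma \ref{lem:key} give
\[
\|\widehat\calR-\calR\|_\infty\le\dist(\hU,U)=\|\hW^*\Phi\Phi^\dagger\|\le\delta .
\]
This also holds if $\delta>1$, because the distance is at most $1$. Square and apply Lemma \ref{lem:noise}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:esprit}}
\label{sec:pfesprit}

\begin{proof}
We begin with the bound on $\kappa$, which is a form of \cite[Lemma 3]{LLF}. Deleting a row cannot increase $\sigma_S$, so $\kappa\ge1$. Let $p(z)=\sum_kp_kz^k$ be monic of degree $M-1$ and vanish at every $z_j$. Any vector $f=\Phi c$ satisfies $f_{M-1}=-\sum_{k<M-1}p_kf_k$, so $\|\Phi c\|\le\|p\|\,\|\Phi_0c\|$ by Cauchy-Schwarz. Therefore
\begin{equation}
\label{eq:kappa}
\kappa\le\|p\|\le\max_{|z|=1}|p(z)| .
\end{equation}
The choice $p(z)=z^{M-1-S}\prod_j(z-z_j)$ gives $\kappa\le2^S$.

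\emph{Part (a).} By Lemma \ref{lem:noise}, it suffices to prove
\begin{equation}
\label{eq:det}
\md(\hO,\Omega)\le4S\kappa\delta .
\end{equation}
We may assume $\kappa\delta\le1/2$, since otherwise this is trivial. Following \cite{HL}, put $A:=P_{\hU}\Phi$ and write $A=\hU T=\Phi+F$. Lemma \ref{lem:key} gives $\|F\|\le\kappa\delta\,\sigma_S(\Phi_0)$, so $\sigma_S(A_0)\ge\sigma_S(\Phi_0)/2$. In particular $A_0=\hU_0T$ has rank $S$, and $T$ is invertible. By \eqref{eq:shift}, $A_1=A_0D+F_1-F_0D$. Thus
\begin{equation}
\label{eq:similar}
T^{-1}\widehat\Psi T=A_0^\dagger A_1=D+G,\qquad G:=A_0^\dagger(F_1-F_0D),
\end{equation}
and $r:=\|G\|\le4\kappa\delta$.

The rest is the Bauer-Fike argument; cf.\ \cite[Theorem IV.3.3]{SS}. If $|\mu-z_j|>r$ for all $j$, then $D+tG-\mu I$ is invertible for $0\le t\le1$. So, as $t$ runs from $0$ to $1$, the eigenvalues of $D+tG$ follow continuous paths from $z_1,\dots,z_S$ inside the union of the $S$ discs $|\mu-z_j|\le r$. Each path stays in one connected component. With the resulting labelling, $|\mu_j-z_j|\le(2S-1)r$.

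If $\theta\in[0,\pi]$ is the angle between $\mu_j$ and $z_j$, then
\begin{equation}
\label{eq:angle}
|\mu_j-z_j|\ge\sin\big(\min(\theta,\pi/2)\big)\ge\theta/\pi=2|\widehat\omega_j-\omega_j|_\T .
\end{equation}
Hence $\md(\hO,\Omega)\le Sr$, which proves \eqref{eq:det}.

\emph{Part (b).} If $\kappa\delta<\Delta/2$, then $r<2\Delta$. The discs are then disjoint, because $|z_j-z_k|\ge4\Delta$ for $j\ne k$. So $|\mu_j-z_j|\le r$, and \eqref{eq:angle} gives $\md(\hO,\Omega)\le2\kappa\delta$. If $\kappa\delta\ge\Delta/2$, then \eqref{eq:det} gives $\md(\hO,\Omega)\le8S\kappa^2\delta^2/\Delta$. By Lemma \ref{lem:noise} and the hypothesis $\xi\ge(S\kappa/\Delta)^2\ge1$,
\[
\E\md(\hO,\Omega)^2\le4\kappa^2\,\E\delta^2+\frac{64S^2\kappa^4}{\Delta^2}\,\E\delta^4
\le(4C_\tau+64C_\tau^2)\frac{\kappa^2}{\xi}.\qedhere
\]
\end{proof}

\begin{remark}
\label{rem:halasz}
Hal\'asz \cite{halasz} showed that for each $n\ge1$ there is a monic polynomial $q_n$ of degree $n$ with $q_n(1)=0$ and $|q_n|\le e^{2/n}$ on the unit circle; see also \cite{totik}. When $M\ge S^2+1$, we may take $p(z)=z^{M-1-S^2}\prod_jz_j^Sq_S(z/z_j)$ in \eqref{eq:kappa}. This gives $\kappa\le e^2$.
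\end{remark}

\subsection{Proof of Proposition \ref{prop:example}}

\begin{proof}
Label $\omega_1=1/2$ and put $\zeta=e^{-2\pi i/M}$. Then
\[
p(z):=\prod_{j=1}^S(z-z_j)=\frac{(z+1)(z^M-1)}{(z-1)(z-\zeta)}
\]
satisfies
\[
|p'(-1)|=\frac1{|1+\zeta|}\le1,\qquad
\|p\|^2\ge\frac{|p(1)|^2}{M}=\frac{4M}{|1-\zeta|^2}\ge\frac{M^3}{\pi^2}.
\]

Next we bound $\sigma_S(\Phi)$. The vectors $\phi(k/M)$, $0\le k<M$, are orthogonal with norm $\sqrt M$, and $\phi(0)^*\phi(1/2)=1$. For $c=(c_1,c')\in\C\times\C^{S-1}$ it follows that
\[
|c_1|=|\phi(0)^*\Phi c|\le\sqrt M\|\Phi c\|,\qquad
\|c'\|=\frac{\|\Phi c-c_1\phi(1/2)\|}{\sqrt M}\le2\sqrt M\|\Phi c\| .
\]
Hence $\sigma_S^2(\Phi)\ge1/(5M)$.

Write $E=s\Gamma$, where $s=\nu/\sqrt L$ and $\Gamma$ has independent standard complex Gaussian entries. Then $\xi\ge1/(5M^2s^2)$. Fix $\Gamma$ and let $s\to0$. Since $L=S$, the matrices $\hU$ and $Y_L=\Phi+s\Gamma$ have the same range for small $s$. The computation \eqref{eq:similar} with $A=Y_L$ shows that $\widehat\Psi$ is similar to
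\[
D+s\,\Phi_0^{-1}(\Gamma_1-\Gamma_0D)+O(s^2).
\]
The diagonal entries of $D$ are distinct, so the eigenvalue near $z_1=-1$ is $-1+s\gamma+O(s^2)$, where $\gamma$ is the $(1,1)$ entry of $\Phi_0^{-1}(\Gamma_1-\Gamma_0D)$. The first row of $\Phi_0^{-1}$ lists the coefficients of the Lagrange polynomial $p(z)/((z+1)p'(-1))$. Therefore
\[
\gamma=\frac1{p'(-1)}\sum_{k=0}^{M-1}p_k\Gamma_{k,1},
\]
which is a circular Gaussian variable with $\E|\gamma|^2\ge M^3/\pi^2$.

The other eigenvalues stay away from $-1$ in angle, so $\liminf_{s\to0}\md(\hO,\Omega)/s\ge|\operatorname{Im}\gamma|/(2\pi)$. Fatou's lemma now gives
\[
\liminf_{\nu\to0}\ \xi\,\E\md(\hO,\Omega)^2\ge\frac1{5M^2}\,\frac{\E|\gamma|^2}{8\pi^2}\ge\frac M{40\pi^4}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:CR}}

\begin{proof}
As in \cite{LZGL}, the quantity to estimate is $v:=(I-P_\Phi)\phi'(\omega_1)$. Consider the one-parameter model in which $\omega_1$ is replaced by $\omega_1+t$ and each $x_\ell$ by $x_\ell-t\,x_{\ell,1}\Phi^\dagger\phi'(\omega_1)$. At $t=0$ the mean of $y_\ell$ has derivative $x_{\ell,1}v$, so the Fisher information is $2LX_{1,1}\|v\|^2/\nu^2$. The scalar Cram\'er-Rao inequality gives
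\begin{equation}
\label{eq:CR}
\E(\widehat\omega_1-\omega_1)^2\ge\frac{\nu^2}{2L\|X\|\,\|v\|^2}.
\end{equation}

The real function $f(\omega):=\operatorname{Re}\big(v^*\phi(\omega)\big)$ vanishes at $\omega_1,\dots,\omega_\lambda$, and $f'(\omega_1)=\|v\|^2$. Choose $c\in\mathbb R$ so that $f(\omega)-c\prod_{k\le\lambda}(\omega-\omega_k)$ has zero derivative at $\omega_1$. This difference has at least $\lambda+1$ zeros counted with multiplicity. By Rolle's theorem, $c=f^{(\lambda)}(\omega_*)/\lambda!$ for some $\omega_*$. Consequently
\[
\|v\|^2=|c|\,(\lambda-1)!\,\varepsilon^{\lambda-1}
\le\frac{\varepsilon^{\lambda-1}}{\lambda}\,\|v\|\sqrt M\,\big(2\pi(M-1)\big)^\lambda .
\]
Insert the resulting bound for $\|v\|$ into \eqref{eq:CR} and use $M\le2(M-1)$.
\end{proof}

\end{document}
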